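\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\Gc}{\Gamma_{\mathrm{cvx}}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\lr}[2]{\langle #1,#2\rangle}

\title{On the Worst-Case Spectral Gap of the Diffusion Map\\ for Potentials with Bounded Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diffusion map with bandwidth $\epsilon$ is a reversible Markov chain that approximates the Langevin diffusion for a density $\rho\propto e^{-2U}$ on $\R^d$. Taghvaei and Mehta bounded its spectral gap by means of a Foster--Lyapunov function. This paper determines how far the bound can be improved when $\|\nabla^2U\|\le L$ and $\rho$ has a finite Poincar\'e constant $\CP$. The worst-case ratio of the gap to its diffusion value $\epsilon/\CP$ lies between $(1+\epsilon L)^{-d/2-11}$ and $(1+\epsilon L)^{-(d-1)/2}$. For convex $U$ and $\epsilon L\le1$, the worst-case ratio is $(1+d\epsilon^2L^2)^{-2}$ up to universal constants. The largest bandwidth that guarantees a fixed fraction of the diffusion value is therefore of order $1/(Ld)$ in general, and of order $1/(L\sqrt d)$ for convex potentials.
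\end{abstract}

\section{Introduction}

This paper is concerned with the best possible lower bound on the spectral gap of the diffusion map
\begin{equation}\label{eq:T}
T_\epsilon f(x)=\frac{\int_{\R^d}e^{-|x-y|^2/4\epsilon}e^{-U(y)}f(y)\ud y}{\int_{\R^d}e^{-|x-y|^2/4\epsilon}e^{-U(y)}\ud y}.
\end{equation}
For small $\epsilon$, the operator $(T_\epsilon-I)/\epsilon$ approximates the Langevin generator $\Delta-2\nabla U\cdot\nabla$. The latter has invariant density $\rho\propto e^{-2U}$ and spectral gap $1/\CP(\rho)$, where $\CP$ denotes the Poincar\'e constant. The natural benchmark for the gap of $T_\epsilon$ is thus $\epsilon/\CP(\rho)$.

The hypotheses are that $\|\nabla^2U\|\le L$ and $\CP(\rho)<\infty$. The main result is that the gap is always at least $(1+\epsilon L)^{-d/2-11}$ times the benchmark, and that no factor larger than $(1+\epsilon L)^{-(d-1)/2}$ is valid. For convex $U$ the loss is polynomial in $d$, and it is determined up to universal constants for every dimension and bandwidth.

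The diffusion map is due to Coifman and Lafon~\cite{CL}. Its spectral convergence as $\epsilon\to0$, for a fixed smooth density on a compact space, is well studied; cf.~\cite{WR}. Bounds on $\R^d$ are needed in the analysis of the feedback particle filter. For this purpose a uniform spectral gap is proved in~\cite[Prop.~4.2]{TMM}, for a differently normalized kernel and bounded smooth perturbations of a Gaussian potential. The operator~\eqref{eq:T} is also the jump chain of the locally-balanced process with square-root balancing~\cite{LVZ}.

The starting point here is the explicit bound of Taghvaei and Mehta~\cite[Prop.~3]{TM}, obtained from their Foster--Lyapunov criterion. It assumes a bounded Hessian, a dissipativity condition and $\epsilon L<1/4$. For fixed $U$ it is exponentially small in $1/\epsilon$. Under the same assumptions on $U$, the bound given below holds for all $\epsilon>0$ and is asymptotic to the benchmark as $\epsilon\to0$. On the other hand, for fixed $\epsilon L$ the gap is shown to be exponentially small in $d$ for some potentials whose Poincar\'e and dissipativity constants are bounded uniformly in $d$. Drift and minorization arguments are known to be conservative in high dimension~\cite{QH}. The examples here are of a different kind: the true gap is small, so they limit every method.

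The closest work in technique is that of Andrieu and Power~\cite{AP}. They transfer a Poincar\'e inequality from the diffusion to Markov kernels that preserve $\rho$, and obtain a bound for random walk Metropolis with a similar exponential factor. Their smoothing argument is used below as Lemma~\ref{lem:smooth}. The additional difficulty is that $T_\epsilon$ does not preserve $\rho$. Its invariant measure can be nearly singular to $\rho$, and both counter-examples exploit this. The convex case also uses the work of E.~Milman on the stability of Poincar\'e inequalities for log-concave measures~\cite{M09,M12}.

Definitions and tools are collected in Sec.~\ref{sec:prelim}. The main result is proved in Sec.~\ref{sec:main}, and convex potentials are treated in Sec.~\ref{sec:ext}. Two further examples are given in Sec.~\ref{sec:ex}, and Sec.~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

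\subsection{Model and definitions}

For a matrix, $\|\cdot\|$ is the operator norm and $|\cdot|_F$ is the Frobenius norm. The inner product $\lr{\cdot}{\cdot}$ and the norms $\|\cdot\|_p$ refer to Lebesgue measure. The letters $c,C$ denote positive universal constants that may change from line to line. The Poincar\'e constant $\CP(\mu)$ of a probability density $\mu$ is the least number such that
\[
\Var_\mu(f)\le\CP(\mu)\int|\nabla f|^2\ud\mu
\]
for all Lipschitz $f$. It suffices to test bounded smooth functions with bounded gradient.

\medskip
\begin{assumption}\label{as:main}
$U\in C^2(\R^d)$ and $\|\nabla^2U(x)\|\le L$ for all $x$. The function $\rho=e^{-2U}$ is a probability density with $\CP(\rho)<\infty$.
\end{assumption}
\medskip

The normalization costs nothing, because adding a constant to $U$ does not change $T_\epsilon$. The dissipativity condition of~\cite{TM} is that $U$ is bounded below and, for some $\lambda_0,R>0$,
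\begin{equation}\label{eq:diss}
\tfrac12|\nabla U(x)|^2\ge\lambda_0U_1(x)+L\quad\text{for }|x|\ge R,\qquad U_1:=U-\inf U+1.
\end{equation}
Following the steepest descent of $\sqrt{U_1}$ gives $\sqrt{U_1(x)}\ge\sqrt{\lambda_0/2}\,(|x|-R)$. With a bounded Hessian it follows that $|\nabla U|^2-\Delta U\to\infty$, and hence $\CP(\rho)<\infty$ by~\cite{BBCG}. Assumption~\ref{as:main} therefore covers the potentials of~\cite{TM}. Conversely, a potential that is bounded below and has a bounded Hessian satisfies~\eqref{eq:diss} whenever
\begin{equation}\label{eq:growth}
\liminf_{|x|\to\infty}|\nabla U(x)|/|x|>0.
\end{equation}

Let $\psi=e^{-U}$. Let $g_t$ be the centered Gaussian density with covariance $2tI$, in the dimension given by the context, and let $G_t=e^{t\Delta}$ be convolution with $g_t$. Then $T_\epsilon f=G_\epsilon(f\psi)/G_\epsilon\psi$. This operator is reversible for the density
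\[
\pi_\epsilon=\psi\,G_\epsilon\psi/Z_\epsilon,\qquad Z_t:=\lr{\psi}{G_t\psi}.
\]
Two consecutive states of the stationary chain have the joint density
\[
\Pi(x,y)=\psi(x)g_\epsilon(x-y)\psi(y)/Z_\epsilon .
\]

\subsection{Spectral gap and Poincar\'e inequality}

Define the unnormalized quadratic forms
\[
D(f)=\frac12\iint(f(x)-f(y))^2\psi(x)g_\epsilon(x-y)\psi(y)\ud x\ud y,\qquad
M(f)=\int f^2\psi\,G_\epsilon\psi\ud x .
\]
Expanding the square gives
\begin{equation}\label{eq:MD}
M(f)=D(f)+\lr{f\psi}{G_\epsilon(f\psi)}.
\end{equation}
The last term is nonnegative, so $T_\epsilon$ is positive semi-definite. Writing $L^2_0(\pi_\epsilon)$ for the mean-zero subspace, the spectral gap is
\[
\beta_\epsilon(U):=1-\|T_\epsilon\|_{L^2_0(\pi_\epsilon)}=\inf_f\frac{D(f)}{\min_{r\in\R}M(f-r)} .
\]
The infimum is over nonconstant $f\in L^2(\pi_\epsilon)$, and by density it may be restricted to bounded $f$. The quantity to be determined is
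\[
\Gamma(d,h):=\inf_U\frac{\CP(\rho)\,\beta_\epsilon(U)}{\epsilon},\qquad h:=\epsilon L,
\]
where $U$ ranges over the potentials satisfying Assumption~\ref{as:main}. The same infimum over convex $U$ is denoted by $\Gc(d,h)$. A dilation of $\R^d$ shows that both depend on $(\epsilon,L)$ only through $h$. Both are nonincreasing in $h$, because the class of potentials grows with $L$.

The following known facts are used.
\begin{itemize}
\item[(F1)] The Poincar\'e constant of a product measure is the largest constant of its factors. The constant is subadditive under convolution. Multiplying a density by $e^{-w}$ and renormalizing increases it by a factor of at most $e^{\sup w-\inf w}$; cf.~\cite[Ch.~4]{BGL}.
\item[(F2)] If $\mu=e^{-W}$ with $\nabla^2W\succ0$, then $\Var_\mu(f)\le\int\nabla f^\top(\nabla^2W)^{-1}\nabla f\ud\mu$~\cite{BL}. If $\nabla^2W\succeq kI$ with $k>0$, then $\CP(\mu)\le1/k$, and $\mu(f\le\mu(f)-r)\le e^{-kr^2/2}$ for $1$-Lipschitz $f$ and $r\ge0$~\cite[Ch.~5]{BGL}.
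\item[(F3)] Marginals and convolutions of log-concave functions are log-concave (Pr\'ekopa's theorem; see~\cite{BL}).
\item[(F4)] If $\CP(\mu)<\infty$ and $f$ is $1$-Lipschitz, then $\int\exp\big(|f-\mu(f)|/\sqrt{\CP(\mu)}\big)\ud\mu\le C$~\cite{BoL}.
\item[(F5)] If $\mu$ is log-concave, in any dimension, then $\sqrt{\CP(\mu)}\le C\sup_f\inf_{r\in\R}\int|f-r|\ud\mu$, where the supremum is over $1$-Lipschitz $f$~\cite[Thm.~1.5]{M09}.
\end{itemize}

Two lemmas are also needed. The first is a special case of~\cite[Thm.~2]{AP}. The second is a standard two-scale estimate; cf.~\cite{Lel}. Their short proofs are included.

\medskip
\begin{lemma}\label{lem:smooth}
Let $(X,Y)$ have a density proportional to $e^{-\Phi(x,y)}$, where $\Phi$ is symmetric in $(x,y)$ and $C^2$ with bounded Hessian. Suppose $\nabla^2_{yy}\Phi\succeq k_1I$ with $k_1>0$, and $\|\nabla^2_{xy}\Phi\|\le k_2$. Let $\mu$ be the law of $X$, with $\CP(\mu)<\infty$. Then, for bounded measurable $f$,
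\[
\Var_\mu(f)\le\Big(1+\frac{k_2^2}{k_1}\CP(\mu)\Big)\,\E(f(X)-f(Y))^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $\bar f(x)=\E[f(Y)\mid X=x]$. The conditional laws have Gaussian tails, locally uniformly in $x$, so one may differentiate under the integral. For a unit vector $e$,
\[
e\cdot\nabla\bar f(x)=-\Cov\big(f(Y),\,e\cdot\nabla_x\Phi(x,Y)\mid X=x\big).
\]
By (F2), the second argument has conditional variance at most $k_2^2/k_1$. Hence $|\nabla\bar f(x)|^2\le(k_2^2/k_1)\Var(f(Y)\mid X=x)$. Now use
\[
\Var_\mu(f)=\E\Var(f(Y)\mid X)+\Var_\mu(\bar f),
\]
the Poincar\'e inequality for $\bar f$, and $\E\Var(f(Y)\mid X)\le\E(f(Y)-f(X))^2$.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:twoscale}
Write $x=(u,y)\in\R\times\R^{d-1}$. Let $\rho=e^{-2U}$ be a probability density, where $U$ is $C^2$ with bounded Hessian and grows quadratically. Suppose $\CP(\rho(\cdot\mid u))\le K_0$ for all $u$, and $|\nabla_y\partial_uU|\le K_1$. If $\rho_1$ is the $u$-marginal, then
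\[
\CP(\rho)\le K_0+(1+4K_0^2K_1^2)\,\CP(\rho_1).
\]
\end{lemma}
\begin{IEEEproof}
For $\bar f(u)=\E[f\mid u]$ one has $\bar f'=\E[\partial_uf\mid u]-2\Cov(f,\partial_uU\mid u)$. The covariance is at most $K_0K_1\E[|\nabla_yf|^2\mid u]^{1/2}$ in absolute value. By Cauchy--Schwarz, $(\bar f')^2\le(1+4K_0^2K_1^2)\E[|\nabla f|^2\mid u]$. The claim follows from $\Var_\rho(f)=\E\Var(f\mid u)+\Var_{\rho_1}(\bar f)$.
\end{IEEEproof}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, for every $\epsilon>0$ and with $h=\epsilon L$,
\begin{equation}\label{eq:main}
\beta_\epsilon(U)\ge(1+h)^{-d/2-11}\,\frac{\epsilon}{\CP(\rho)} .
\end{equation}
Moreover, for all $d\ge1$ and $h>0$,
\begin{equation}\label{eq:Gamma}
(1+h)^{-d/2-11}\le\Gamma(d,h)\le(1+h)^{-(d-1)/2}.
\end{equation}
The upper bound remains true if the infimum is restricted to potentials that satisfy~\eqref{eq:diss}.
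\end{theorem}
\medskip

In the range $h<1/4$ of~\cite{TM}, the two sides of~\eqref{eq:Gamma} differ by at most a universal factor. At the critical scale they have the same limit.

\medskip
\begin{corollary}
If $d\to\infty$ and $d\,h_d\to z\in[0,\infty]$, then $\Gamma(d,h_d)\to e^{-z/2}$.
\end{corollary}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

The idea is to compare $\Pi$ with the law of a pair whose \emph{midpoint} has density $\rho$. Put $\tau=\epsilon/(1+h)$, and let $(X,Y)$ have the density $\rho(\frac{x+y}2)g_\tau(x-y)$. Both $X$ and $Y$ have the density $\mu=G_{\tau/4}\rho$. The following three inequalities hold for every bounded $f$:
\begin{align}
\E(f(X)-f(Y))^2&\le2(1+h)^{d/2}D(f),\label{eq:c1}\\
\Var_\mu(f)&\le\Big(1+\frac{(1+2h)^2}{2\epsilon}\big(\CP(\rho)+\tfrac\tau2\big)\Big)\E(f(X)-f(Y))^2,\label{eq:c2}\\
M(f)&\le D(f)+\int f^2\ud\mu .\label{eq:c3}
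\end{align}

\begin{enumerate}
\item Proof of~\eqref{eq:c1}. Taylor expansion about the midpoint gives $U(x)+U(y)\le2U(\frac{x+y}2)+\frac L4|x-y|^2$. Since $1/\tau=1/\epsilon+L$,
\begin{equation}\label{eq:mid}
\psi(x)g_\epsilon(x-y)\psi(y)\ge(1+h)^{-d/2}\rho\big(\tfrac{x+y}2\big)g_\tau(x-y).
\end{equation}
Multiply by $(f(x)-f(y))^2$ and integrate.

\item Proof of~\eqref{eq:c2}. Apply Lemma~\ref{lem:smooth} to $\Phi=2U(\frac{x+y}2)+|x-y|^2/4\tau$. Here
\[
\nabla^2_{yy}\Phi=\tfrac12\nabla^2U+\tfrac1{2\tau}I\succeq\tfrac1{2\epsilon}I,\qquad
\|\nabla^2_{xy}\Phi\|=\big\|\tfrac12\nabla^2U-\tfrac1{2\tau}I\big\|\le\tfrac{1+2h}{2\epsilon}.
\]
Also $\CP(\mu)\le\CP(\rho)+\tau/2$ by (F1).

\item Proof of~\eqref{eq:c3}. By Plancherel's theorem, $\lr{f\psi}{G_t(f\psi)}$ is nonincreasing in $t$. Since $\tau/4\le\epsilon$,
\begin{align*}
\lr{f\psi}{G_\epsilon(f\psi)}
&\le\iint\big(f(x)\psi(y)\big)\big(f(y)\psi(x)\big)g_{\tau/4}(x-y)\ud x\ud y\\
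&\le\iint f(x)^2\rho(y)g_{\tau/4}(x-y)\ud x\ud y=\int f^2\ud\mu .
\end{align*}
The second step uses $2pq\le p^2+q^2$ and symmetry. It is the weighted quadratic inequality from the proof of~\cite[Thm.~1]{TM}, applied to a heat kernel of shorter time with $\rho$ in place of the Lyapunov function. Now use~\eqref{eq:MD}.
\end{enumerate}

Apply~\eqref{eq:c3} to $f-\mu(f)$, and then~\eqref{eq:c2} and~\eqref{eq:c1}. The result is
\begin{equation}\label{eq:explicit}
\frac1{\beta_\epsilon(U)}\le1+(1+h)^{d/2}\Big(2+(1+2h)^2\,\frac{\CP(\rho)+\tau/2}{\epsilon}\Big).
\end{equation}
To simplify this, note that $\rho$ has a finite second moment and $\nabla U$ is Lipschitz. Integration by parts therefore gives
\[
\Cov_\rho(x_1,2\partial_1U)=1,\qquad\int(2\partial_1U)^2\ud\rho=2\int\partial_1^2U\ud\rho\le2L .
\]
Hence $\CP(\rho)\ge\Var_\rho(x_1)\ge1/(2L)$, so that $\tau\le\epsilon\le2h\,\CP(\rho)$. Substituting in~\eqref{eq:explicit},
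\[
\frac{\epsilon}{\CP(\rho)\beta_\epsilon(U)}\le(1+h)^{d/2}\big(6h+(1+2h)^2(1+h)\big)\le(1+h)^{d/2+5}(1+6h)\le(1+h)^{d/2+11}.
\]
This proves~\eqref{eq:main}.\hfill$\blacksquare$

\subsection{A counter-example}\label{sec:counter}

The upper bound in~\eqref{eq:Gamma} comes from a density with a narrow passage. The cross-sections are normalized so that the narrowing does not affect the marginal of $\rho$ along the passage. The diffusion map, however, gives less weight to a narrow cross-section, by one factor for each transverse coordinate.

Take $L=1$ and $\epsilon=h$. The case $d=1$ is covered by the Gaussian example in Sec.~\ref{sec:gauss}, so let $n=d-1\ge1$.

\emph{Cross-sections.} Fix $\ell\in(0,\frac12)$. Choose a smooth even function $\varphi$ with $|\varphi''|\le1$ that equals $y^2/2$ for $|y|\le1/\ell$, is nondecreasing on $[0,\infty)$, and is constant for large $|y|$. For $s\in[0,1]$ let
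\[
v_s(y)=\tfrac\ell2y^2+s(1-2\ell)\varphi(y)+q(s),\qquad y\in\R,
\]
where $q(s)$ is chosen so that $\int e^{-2v_s}=1$. Then $|v_s''|\le1-\ell$. Put
\[
\kappa(s,s')=\lr{e^{-v_s}}{G_\epsilon e^{-v_{s'}}}\le1,\qquad\kappa_s=\kappa(s,s).
\]
For a normalized quadratic potential on $\R$ with second derivative $k$, inequality~\eqref{eq:mid} with $L=k$ is an equality, and it gives $Z_\epsilon=(1+\epsilon k)^{-1/2}$. Thus $\kappa_0=(1+h\ell)^{-1/2}$.

As $\ell\to0$, the function $e^{-v_1}$ converges in $L^2$ to the normalized multiple of $e^{-y^2/2}$. Indeed, before normalization, dominated convergence applies on $|y|\le1/\ell$, and the squared $L^2$ norm on the complement is at most $\sqrt{\pi/\ell}\,e^{-(1-2\ell)/\ell^2}$. Consequently
\begin{equation}\label{eq:kappa}
\lim_{\ell\to0}\kappa_1/\kappa_0=(1+h)^{-1/2}.
\end{equation}

\emph{The potential.} Fix a smooth even function $\theta$ that equals $1$ on $[-2,2]$, vanishes outside $[-3,3]$, and is nonincreasing on $[0,\infty)$. For $\delta>0$ and $j\ge0$ define the probability density
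\[
m(t)=e^{-2V(t)}\propto\exp\big(-\delta t^2-j\,\theta(3t)\big),\qquad t\in\R .
\]
For a length scale $N>0$ define
\begin{equation}\label{eq:U1}
U(u,y)=V(u/N)+\sum_{i=1}^nv_{\theta(u/N)}(y_i)+\tfrac12\log N,\qquad(u,y)\in\R\times\R^n .
\end{equation}
Under $\rho=e^{-2U}$, the variable $u/N$ has density $m$. The potential is a positive definite quadratic form plus a bounded function with bounded first and second derivatives. It therefore satisfies~\eqref{eq:growth} and~\eqref{eq:diss}.

\medskip
\begin{lemma}\label{lem:passage}
There is a constant $K$, depending only on $\ell,\varphi,\theta$, such that the potential~\eqref{eq:U1} satisfies
\begin{align}
\|\nabla^2U\|&\le1-\ell+\frac{\|V''\|_\infty}{N^2}+K\Big(\frac{\sqrt n}N+\frac n{N^2}\Big),\label{eq:p1}\\
\CP(\rho)&\le K+\Big(1+\frac{Kn}{N^2}\Big)N^2\CP(m).\label{eq:p2}
\end{align}
Let $F:\R\to[-1,1]$ be odd and Lipschitz, with $F=1$ on $[1,\infty)$. If $\xi\sim m$ and $\zeta\sim g_\epsilon$ are independent real random variables, then
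\begin{equation}\label{eq:p3}
\beta_\epsilon(U)\le\frac{\frac12\kappa_1^n\,\E\big(F(\xi+\zeta/N)-F(\xi)\big)^2+4e^{-N^2/4\epsilon}}{\kappa_0^n\,\Prob\big(|\xi|\ge3+|\zeta|/N\big)} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The functions $\partial_sv_s$, $\partial_s^2v_s$ and $\partial_sv_s'$ are bounded uniformly in $(s,y)$. Hence
\[
\|\nabla^2_{yy}U\|\le1-\ell,\qquad|\nabla_y\partial_uU|\le K\sqrt n/N,\qquad|\partial_u^2U|\le(\|V''\|_\infty+Kn)/N^2,
\]
which gives~\eqref{eq:p1}. By (F1), each conditional law $\rho(\cdot\mid u)$ has Poincar\'e constant at most $e^{2\|\varphi\|_\infty}/(2\ell)$. Lemma~\ref{lem:twoscale} gives~\eqref{eq:p2} after enlarging $K$.

For~\eqref{eq:p3}, use $f(u,y)=F(u/N)$, which has mean zero under $\pi_\epsilon$ by symmetry. Integrate the transverse coordinates out of $Z_\epsilon\Pi$, and put $t=u/N$, $z=u'-u$ and $t'=t+z/N$. What remains is the measure
\[
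\sqrt{m(t)m(t')}\;g_\epsilon(z)\,\kappa(\theta(t),\theta(t'))^n\ud t\ud z .
\]
In $D(f)$, bound the square root by $\frac12(m(t)+m(t'))$. By symmetry this may be replaced by $m(t)$. If $F(t)\ne F(t')$, then the segment from $t$ to $t'$ meets $(-1,1)$. If also $|z|\le N$, then $t,t'\in[-2,2]$, and the last factor is $\kappa_1^n$. The part with $|z|>N$ contributes at most $2\Prob(|\zeta|>N)\le4e^{-N^2/4\epsilon}$. So $D(f)$ is at most the numerator in~\eqref{eq:p3}.

In $M(f)$, keep only the regions $t,t'\ge3$ and $t,t'\le-3$. There $f^2=1$ and the last factor is $\kappa_0^n$. Also $\sqrt{m(t)m(t')}\ge m(\max(|t|,|t'|))$, because $m$ decreases on $[3,\infty)$. Integrating shows that $M(f)$ is at least the denominator in~\eqref{eq:p3}.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $\ell,\delta,j,F$ and let $N\to\infty$. By~\eqref{eq:p1} and~\eqref{eq:p2}, Assumption~\ref{as:main} holds with $L=1$ for large $N$. By dominated convergence, $N^2\E(F(\xi+\zeta/N)-F(\xi))^2\to2\epsilon\int(F')^2m$. Thus~\eqref{eq:p2} and~\eqref{eq:p3} give
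\begin{equation}\label{eq:limit}
\Gamma(d,h)\le\Big(\frac{\kappa_1}{\kappa_0}\Big)^n\,\frac{\CP(m)\int(F')^2m}{\Prob(|\xi|\ge3)} .
\end{equation}
Put $r=\int_0^1\ud t/m(t)$, and take $F'=1/(rm)$ on $(-1,1)$. Then $\int(F')^2m=2/r$.

To bound $\CP(m)$, write a Lipschitz function as $\phi=\phi(0)+\phi_1+\phi_2$. Here $\phi_1(0)=\phi_2(0)=0$, and $\phi_1'$ and $\phi_2'$ are the parts of $\phi'$ inside and outside $[-1,1]$. Each half-line has mass $\frac12$, so Cauchy--Schwarz gives
\[
\int\phi_1^2m\le\frac r2\int_{|t|\le1}(\phi')^2m .
\]
Outside $[-1,1]$, $m$ is proportional to $e^{-\delta t^2}$. The Gaussian Poincar\'e inequality, applied to the odd extension of $\phi_2$ from each half-line, gives
\[
\int\phi_2^2m\le\frac1{2\delta}\int_{|t|>1}(\phi')^2m .
\]
By the triangle and Cauchy--Schwarz inequalities, $\CP(m)\le r/2+1/(2\delta)$. The numerator of the last fraction in~\eqref{eq:limit} is therefore at most $1+1/(\delta r)$.

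For fixed $\delta$, one has $r\to\infty$ as $j\to\infty$. Also $\Prob(|\xi|\ge3)\ge1-6\sqrt{\delta/\pi}$ for every $j$, since increasing $j$ only removes weight from $[-1,1]$. Let $j\to\infty$ and then $\delta\to0$ to obtain $\Gamma(d,h)\le(\kappa_1/\kappa_0)^n$. Finally let $\ell\to0$ and use~\eqref{eq:kappa}.
\end{IEEEproof}

\section{Extension to Convex Potentials}\label{sec:ext}

Convexity excludes the narrow passage. It does not remove the dependence on the dimension, but it makes the loss polynomial.

\medskip
\begin{theorem}\label{thm:cvx}
Let $\Lambda=1+d\min(h,1)^2$. There are universal constants $c,C>0$ such that, for all $d\ge1$ and $h>0$,
\[
\frac{c}{h+\Lambda^2}\le\Gc(d,h)\le\frac{C}{h+\Lambda^2}.
\]
The upper bound remains true if the infimum is restricted to convex potentials that satisfy~\eqref{eq:diss}.
\end{theorem}
\medskip

In particular, $\Gc(d,h_d)$ stays bounded away from zero as $d\to\infty$ if and only if $h_d=O(d^{-1/2})$. For fixed $h$ the loss is of order $d^2$.

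\subsection{Spectral gap under convexity}

The main step is an estimate on the relative entropy $\KL(\pi_\epsilon\|\rho)=\int\pi_\epsilon\log(\pi_\epsilon/\rho)$. It is quadratic in the bandwidth, although no third derivative of $U$ is assumed.

\medskip
\begin{proposition}\label{prop:KL}
If $U$ is convex and satisfies Assumption~\ref{as:main}, then
\[
\KL(\pi_\epsilon\|\rho)\le d\min(h^2,4).
\]
\end{proposition}
\begin{IEEEproof}
Integrable log-concave functions have exponential tails, so all the integrals below are finite.

\emph{The bound $dh^2$.} Fix $t>0$ and write $G_{t/2}\psi/\sqrt{Z_t}=e^{-W}$. Then $e^{-2W}$ is a probability density; let $\E$ and $\Var$ refer to it. Put $p=\nabla W$ and $H=\nabla^2W$. By (F3), $H\succeq0$. For each $z$ the function $x\mapsto e^{L|x|^2/2}\psi(x-z)$ is log-convex, and mixtures of log-convex functions are log-convex. Hence $H\preceq LI$.

By Plancherel's theorem,
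\[
\frac{Z_t'}{Z_t}=-\int|\nabla e^{-W}|^2=-\E|p|^2,\qquad
\frac{Z_t''}{Z_t}=\int|\nabla^2e^{-W}|_F^2=\E|pp^\top-H|_F^2 .
\]
Therefore
\[
(\log Z_t)''=\Var(|p|^2)-2\E[p^\top Hp]+\E|H|_F^2 .
\]
Since $\nabla|p|^2=2Hp$, (F2) for the density $e^{-2W}$ gives $\Var(|p|^2)\le2\E[p^\top Hp]$. (If $H$ is singular, apply (F2) to the density proportional to $e^{-2W-\eta|x|^2}$ and let $\eta\to0$.) It follows that
\[
(\log Z_t)''\le\E|H|_F^2\le dL^2 .
\]
The function $Z_t$ is continuous at $0$ with $Z_0=1$. Taking the second difference at $0,\epsilon,2\epsilon$ and using Jensen's inequality,
\[
\KL(\pi_\epsilon\|\rho)\le\log\int\frac{\pi_\epsilon^2}{\rho}=\log Z_{2\epsilon}-2\log Z_\epsilon\le dL^2\epsilon^2 .
\]

\emph{The bound $4d$.} Let $\phi$ be continuous, integrable and log-concave, with maximum at $x_0$. Integrating $\phi(\frac{x+x_0}2)^2\ge\phi(x)\phi(x_0)$ gives $\|\phi\|_\infty\|\phi\|_1\le2^d\|\phi\|_2^2$. Apply this to $G_{\epsilon/2}\psi$, noting that $\|G_\epsilon\psi\|_\infty\le\|G_{\epsilon/2}\psi\|_\infty$, and then to $\sqrt\psi$. The two results are
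\[
\pi_\epsilon\le2^d\psi/\|\psi\|_1,\qquad\int\sqrt\psi\le2^d\|\psi\|_1\|\psi\|_\infty^{-1/2}.
\]
Since $\|\psi\|_1\|\psi\|_\infty\ge\|\psi\|_2^2=1$, they give $\int\pi_\epsilon^{3/2}\rho^{-1/2}\le2^{5d/2}$. By Jensen's inequality,
\[
\KL(\pi_\epsilon\|\rho)\le2\log\int\pi_\epsilon^{3/2}\rho^{-1/2}\le5d\log2\le4d .
\]
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:cvx}]
The passage from relative entropy to the Poincar\'e constant follows~\cite{M12}. Let $f$ be $1$-Lipschitz. The variational formula for relative entropy, (F4) and Proposition~\ref{prop:KL} give
\[
\int|f-\rho(f)|\ud\pi_\epsilon\le\sqrt{\CP(\rho)}\,\big(\KL(\pi_\epsilon\|\rho)+C\big)\le C\Lambda\sqrt{\CP(\rho)} .
\]
The density $\pi_\epsilon$ is log-concave by (F3). Hence (F5) gives $\CP(\pi_\epsilon)\le C\Lambda^2\CP(\rho)$.

Lemma~\ref{lem:smooth} applies to the joint density $\Pi$ with $k_1=k_2=1/(2\epsilon)$. It yields $1/\beta_\epsilon(U)\le2+\CP(\pi_\epsilon)/\epsilon$. Using $\epsilon\le2h\,\CP(\rho)$ as before,
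\[
\frac{\epsilon}{\CP(\rho)\beta_\epsilon(U)}\le4h+C\Lambda^2 .
\]
\end{IEEEproof}

\subsection{A convex counter-example}

For an asymmetric product density, the means of $\pi_\epsilon$ and $\rho$ are separated by a distance of order $h\sqrt d$. A slightly tilted convex wall is placed between them. The wall confines one additional coordinate under $\rho$, but leaves it almost free under $\pi_\epsilon$. Again take $L=1$, $\epsilon=h$ and $n=d-1$.

\emph{The one-dimensional factor.} Fix a smooth function $v$ on $\R$ such that
\[
\tfrac18\le v''\le\tfrac12,\qquad\int e^{-2v}=1,\qquad\int y\,e^{-2v}=0,\qquad\gamma:=\int y\,(v')^2e^{-2v}>0 .
\]
To obtain one, let $w(y)=y^2/16$ for $y\le0$ and $w(y)=y^2/4$ for $y\ge0$. Since $\int_0^\infty y(ky)^2e^{-ky^2}\ud y=\frac12$ for every $k>0$, one has $\int y(w')^2e^{-2w}=0$. The mean $\bar y$ of the density proportional to $e^{-2w}$ is negative. Hence $\int(y-\bar y)(w')^2e^{-2w}>0$. This strict inequality survives a sufficiently fine mollification of $w$. Centering and normalizing then gives $v$.

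Let $\phi=e^{-v}$. The one-dimensional diffusion map for $v$ has invariant density $\phi\,G_\epsilon\phi/\lr{\phi}{G_\epsilon\phi}$. Its variance is at most $8$, by (F2) and (F3). Its mean $\lr{y\phi}{G_\epsilon\phi}/\lr{\phi}{G_\epsilon\phi}$ vanishes at $\epsilon=0$, and has there the right derivative
\[
\int y\,\phi\phi''=-\int y\,(\phi')^2=-\gamma .
\]
So there is a universal $h_0\in(0,1]$ such that this mean is at most $-\gamma h/2$ whenever $h\le h_0$.

\emph{The potential.} Let $\chi$ be the convex $C^2$ function that vanishes on $(-\infty,0]$ and has $\chi''(r)=\frac18\min(r,1)$ for $r\ge0$. Then $(r-1)_+^2/16\le\chi(r)\le r^2/16$. For $n\ge1$ put
\[
a=\gamma h\sqrt n/6,\qquad S(y)=n^{-1/2}\sum_{i=1}^ny_i,
\]
and define, up to an additive constant,
\begin{equation}\label{eq:U2}
U(u,y)=\sum_{i=1}^nv(y_i)+\chi(-u)+\chi(u-a^2)+\chi\big(S(y)+a+u/a\big).
\end{equation}
For $a\ge1$ one has $0\preceq\nabla^2U\preceq(\frac12+\frac18+\frac14)I\preceq I$. The potential is convex and grows quadratically, so~\eqref{eq:growth} and~\eqref{eq:diss} hold.

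\medskip
\begin{proposition}\label{prop:wall}
There is a universal $a_0\ge1$ such that, if $h\le h_0$ and $a\ge a_0$, the potential~\eqref{eq:U2} satisfies
\[
\CP(\rho)\le C,\qquad\beta_\epsilon(U)\le192\,\epsilon/a^4 .
\]
\end{proposition}
\begin{IEEEproof}
\emph{The Poincar\'e constant.} Lemma~\ref{lem:twoscale} applies with $K_0=4$ and $K_1=1/8$. It therefore suffices to bound $\CP(\rho_1)$. The marginal is $\rho_1\propto e^{-B}$, where
\[
B(u)=Q(a+u/a)+2\chi(-u)+2\chi(u-a^2),\qquad Q(t)=-\log\E\,e^{-2\chi(S+t)} .
\]
In this expectation the $y_i$ are independent with density $e^{-2v}$. The function $Q$ is convex by (F3).

Here $\E S=0$ and $\E S^2\le4$, so Jensen's inequality gives $Q(0)\le\frac12$. By (F2), $\Prob(S\le-a/2)\le e^{-a^2/32}$. On the complementary event, $2\chi(S+a)\ge a^2/128$ provided $a\ge4$. Thus $Q(a)\ge a^2/128-\log2$. For $a\ge18$ and $t\ge a$, convexity now gives
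\[
Q'(t)\ge\frac{Q(a)-Q(0)}{a}\ge\frac a{256}.
\]
Consequently $B$ is convex, $B'\ge1/256$ on $[0,\infty)$, and $B''\ge1/4$ on $(-\infty,-1]$.

Let $u_0<0$ be a minimizer of $B$. Since $[u_0-2,u_0-1]\subset(-\infty,-1]$, one has $B'(u_0-2)\le-1/4$. Also $B'(u_0+2)\ge1/256$, because either $u_0+2\ge0$ or $[u_0,u_0+1]\subset(-\infty,-1]$. Unimodality gives $\rho_1(u_0\pm2)\le\frac12$. Hence
\[
\rho_1(u)\le\tfrac12e^{-(|u-u_0|-2)/256}\quad\text{for }|u-u_0|\ge2 .
\]
So $\int|u-u_0|\ud\rho_1\le C$, and (F5) gives $\CP(\rho_1)\le C$.

\emph{The spectral gap.} Use the test function $f(u,y)=u$. Under $\Pi$, the difference of the two states has a density proportional to $g_\epsilon(z)\int\psi(x)\psi(x+z)\ud x$. The second factor is even and log-concave. By (F2), $\frac12\E_\Pi(u-u')^2\le\epsilon$. It remains to show that $\Var_{\pi_\epsilon}(u)\ge a^4/192$.

Let $\Pi^0$ be the law of two consecutive states when the last term of~\eqref{eq:U2} is deleted. This law factorizes over the $d$ coordinates. Under it, $S(y)$ has mean at most $-3a$ and variance at most $8$. Hence $\Pi^0(S(y)>-2a)\le8/a^2$.

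The density of $u$ under $\Pi^0$ is $\omega\,G_\epsilon\omega/\lr{\omega}{G_\epsilon\omega}$, where $\omega(u)=e^{-\chi(-u)-\chi(u-a^2)}\le1$. Since $\omega=1$ on $[0,a^2]$ and $\epsilon\le1$,
\[
\lr{\omega}{G_\epsilon\omega}\ge\int(a^2-|z|)g_\epsilon(z)\ud z\ge a^2/2 .
\]
This density is therefore at most $2\omega/a^2$, and $\Pi^0(u>a^2)\le C/a^2$.

The law $\Pi$ is obtained from $\Pi^0$ by multiplying by a weight in $(0,1]$ and renormalizing. The weight equals $1$ if both states satisfy $S\le-2a$ and $u\le a^2$. For $a_0$ large enough, this event has $\Pi^0$-probability at least $\frac12$. Hence $\Pi\le2\Pi^0$, and the density of $u$ under $\pi_\epsilon$ is at most $4/a^2$. A density on $\R$ bounded by $b$ has variance at least $1/(12b^2)$, which completes the proof.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:cvx}]
The Gaussian example in Sec.~\ref{sec:gauss} gives $\Gc(d,h)\le1/(1+2h)$. It therefore suffices to prove $\Gc(d,h)\le C/\Lambda^2$.

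First let $h\le h_0$, so that $\Lambda\le2+36a^2/\gamma^2$. If $a\ge a_0$, the claim follows from Proposition~\ref{prop:wall}. If $a<a_0$ or $d=1$, then $\Lambda\le C$ and the Gaussian example suffices. For $h>h_0$, monotonicity gives
\[
\Gc(d,h)\le\Gc(d,h_0)\le C(1+dh_0^2)^{-2}\le Ch_0^{-4}\Lambda^{-2}.
\]
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Gaussian density}\label{sec:gauss}

Let $U(x)=\frac L2|x|^2$, up to a constant. Then $T_\epsilon$ is a Gaussian autoregression with coefficient $1/(1+2h)$. Its eigenvalues are $(1+2h)^{-k}$ for $k=0,1,\dots$, and $\CP(\rho)=1/(2L)$. Hence
\[
\frac{\CP(\rho)\beta_\epsilon(U)}{\epsilon}=\frac1{1+2h}
\]
in every dimension. This accounts for the term $h$ in Theorem~\ref{thm:cvx}. Like any product of identical factors, this example shows no dependence on $d$.

\subsection{Potentials with dimension-free Lyapunov constants}

In Sec.~\ref{sec:counter} the Poincar\'e constant was sent to infinity in order to obtain the exact bound in~\eqref{eq:Gamma}. The exponential rate can be approached with all constants bounded uniformly in the dimension.

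\medskip
\begin{proposition}\label{prop:free}
Fix $\epsilon>0$ and $\eta>0$. There are positive constants $C_*,\lambda_0,R$, depending only on $(\epsilon,\eta)$, with the following property. For every $d\ge2$ there is a potential on $\R^d$, with its only critical point at the origin, that satisfies Assumption~\ref{as:main} and~\eqref{eq:diss} with $L=1$, and for which
\[
\CP(\rho)\le C_*,\qquad\beta_\epsilon(U)\le C_*\,e^{\eta d}(1+\epsilon)^{-d/2}.
\]
\end{proposition}
\begin{IEEEproof}
Use~\eqref{eq:U1} with $j=0$, $N=A\sqrt n$ and $\delta=\delta_0N^2$. Then $V(u/N)=\delta_0u^2/2$ up to a constant. The parameters are chosen in the following order, independently of $d$:
\begin{enumerate}
\item $\ell$ is so small that $\kappa_1/\kappa_0\le e^{\eta/2}(1+\epsilon)^{-1/2}$, which is possible by~\eqref{eq:kappa};
\item $A$ is so large that $K(A^{-1}+A^{-2})\le\ell/2$ and $e^{-A^2/4\epsilon}\le\min(\kappa_1,\frac14)$;
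\item $\delta_0\le\ell/2$ is so small that $32\delta_0A^2\le\eta/2$.
\end{enumerate}
By~\eqref{eq:p1}, $\|\nabla^2U\|\le1$. By~\eqref{eq:p2}, $\CP(\rho)\le K+(1+K/A^2)/(2\delta_0)$.

For any admissible $F$, the numerator in~\eqref{eq:p3} is at most $6\kappa_1^n$. The variable $\xi$ is Gaussian with variance $1/(2\delta_0N^2)$, and a standard Gaussian exceeds $r\ge0$ with probability at least $ce^{-r^2}$. The probability in the denominator is therefore at least
\[
\Prob(|\xi|\ge4)\,\Prob(|\zeta|\le N)\ge c\,e^{-32\delta_0N^2}\ge c\,e^{-\eta n/2}.
\]
This proves the bound on $\beta_\epsilon(U)$.

It remains to verify~\eqref{eq:diss} with constants independent of $d$. Since $y\varphi'(y)\ge0$, one has $|\nabla_yU|\ge\ell|y|$. Let $\bar\varphi_s=\int\varphi\,e^{-2v_s}$ and $b=\min_{s\in[0,1]}\bar\varphi_s>0$. Differentiating the normalization of $v_s$ gives $q'(s)=-(1-2\ell)\bar\varphi_s$. Hence
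\[
\partial_uU=\delta_0u+\frac{(1-2\ell)\,\theta'(u/N)}{N}\sum_{i=1}^n\big(\varphi(y_i)-\bar\varphi_{\theta(u/N)}\big).
\]
If $|y|^2\le2bn$, the sum is nonpositive because $\varphi(y_i)\le y_i^2/2$. As $u\,\theta'(u/N)\le0$, it follows that $|\partial_uU|\ge\delta_0|u|$. The same holds if $|u|\ge3N$, where $\theta'(u/N)=0$. In the remaining case $|u|\le3A|y|/\sqrt{2b}$.

In all cases $|\nabla U(x)|\ge c_1|x|$, with $c_1>0$ independent of $d$. The origin is thus the only critical point and the minimizer, and $U_1(x)\le1+|x|^2/2$. Condition~\eqref{eq:diss} holds with $\lambda_0=c_1^2/2$ and $R^2=2+4/c_1^2$.
\end{IEEEproof}

\medskip
\begin{remark}
The bound displayed in the arXiv version of~\cite[Prop.~3]{TM} depends only on $\epsilon$, $\lambda_0$, $R$, $\|\nabla^2U\|_\infty$, and the values of $U_1$ and $\nabla U$ on $\{|x|\le R\}$. Suppose $\|\nabla^2U\|_\infty$ is read as the supremum of the operator norm. For fixed $\epsilon<1/4$, that bound then stays away from zero on the potentials above, while their gap tends to zero if $\eta<\frac12\log(1+\epsilon)$. With this reading the displayed constants cannot be valid in all dimensions. The Gaussian integrals in that proof carry one-dimensional normalizing factors, and Proposition~\ref{prop:free} shows that any correction must be exponential in $d$. The existence of a gap is unaffected: by Theorem~\ref{thm:main} it holds for every $\epsilon>0$.
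\end{remark}

\section{Conclusion}\label{sec:concl}

For potentials with Hessian bounded by $L$, a Poincar\'e inequality for $e^{-2U}$ implies a spectral gap for the diffusion map at every bandwidth. In the range $\epsilon L\le1$, and up to universal constants, the worst-case loss relative to the diffusion is $(1+\epsilon L)^{d/2}$ in general (Theorem~\ref{thm:main}) and $(1+d\epsilon^2L^2)^2$ for convex potentials (Theorem~\ref{thm:cvx}). A dissipativity condition with dimension-free constants does not prevent an exponential loss (Proposition~\ref{prop:free}).

In both counter-examples the loss arises because the invariant measure of the chain differs from that of the diffusion. The results concern the operator~\eqref{eq:T}. The corresponding question for the density-estimate normalization of~\cite{CL,TMM} and the Sinkhorn normalization of~\cite{WR} is not addressed here.

\end{document}
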